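# Relational Clustering from a Fixed Set of Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that cluster the results of a join without computing it explore the data adaptively, so one changed tuple can invalidate their work. Linear regression has no such problem: it needs only a fixed list of SUM aggregates, which a database can evaluate and maintain by standard means. We prove that $k$-median and $k$-means have such a list too.

For every fixed $\varepsilon>0$ there are $\mathrm{poly}(k,d,\log\Delta)$ functions, each a product of functions of single attributes, whose sums over a multiset $P\subseteq\{0,\dots,\Delta-1\}^d$ can be decoded in polynomial time into an $\varepsilon$-coreset of $P$. The coreset uses one extra coordinate, and the same list works for all inputs. For constant $d$, only $\tilde O(k)$ random aggregates are needed. For a constant number of tables, we also handle the Hamming, Jaccard and cosine distances.

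Thus every algorithm for SUM queries becomes a clustering algorithm. In particular, we maintain a coreset of a hierarchical join in $\tilde O(k)$ worst-case time per insertion or deletion, and we cluster the results of queries with negation and inequalities.

## 1 Introduction

Clustering is among the most common ways to summarize data, and much of that data is spread over the tables of a relational database. The points to be clustered are then the results of a join, which can be far more numerous than the stored tuples. A *relational algorithm* works on the tables directly.

Esmailpour and Sintos [13] gave relational $k$-median and $k$-means algorithms that lose only a factor $1+\varepsilon$ against algorithms for a single table. On a fixed acyclic join with $N$ tuples per table they spend $\tilde O(k^2N)$ time on the database, which they later reduced to $\tilde O(kN)$ [14].

Clustering is still much less understood than linear regression in this setting. Regression has *sufficient statistics*: it depends on the join only through the sums $\sum_x x_ix_j$ [29]. These sums can be written down before seeing the data. Any technique for evaluating or maintaining aggregates therefore applies to regression at once [26]. The clustering algorithms instead find some centers, query the regions around them, and repeat.

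The difference appears unavoidable. The clustering cost is a minimum over centers that are not known in advance, and a single remote result can dominate it. In this paper we show that sufficient statistics for clustering exist nevertheless.

### 1.1 Notation and problem definition

**Queries.** A database $\mathbf D$ has $m$ relations over $d$ attributes, with at most $N$ tuples each. Values lie in $[\Delta]=\{0,\dots,\Delta-1\}$, where $\Delta=2^{L-1}$. The result of a query $\mathbf q$ is a multiset $P=\mathbf q(\mathbf D)$ over $[\Delta]^d$, and $n$ is a known upper bound on $|P|$. All counts include multiplicities.

We assign each attribute to one relation that contains it. This splits a result into *blocks* $x=(x^1,\dots,x^m)$. Single attributes are written $x_1,\dots,x_d$. The notation $\tilde O$ hides factors polylogarithmic in $k,n,N,\Delta$.

**Clustering.** Let $\phi$ be the Euclidean distance, except in Section 5. Let $z=1$ for $k$-median and $z=2$ for $k$-means. Throughout, $C$ is a nonempty set of at most $k$ centers in $\mathbb R^d$, and
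$$\mathrm{cost}(P,C)=\sum_{x\in P}\phi(x,C)^z,\qquad \mathrm{OPT}=\min_C\mathrm{cost}(P,C).$$
Costs of weighted sets and of measures are defined in the same way.

**Aggregates.** A *product function* has the form $f(x)=\prod_j f_j(x^j)$, and its *aggregate* is $\sum_{x\in P}f(x)$. It is *attribute-wise* if it is a product of functions of single attributes. An attribute-wise function is a product function for every schema.

**Definition 1 (Aggregate sketch).** An aggregate sketch is a list of product functions, chosen without access to $P$, together with a decoder that sees only their aggregates. Its *size* is the length of the list. It is *universal* if the decoder is correct for every $P$. It is *randomized* if, for each $P$, the decoder is correct with a stated probability over the choice of the list.

One number of unbounded length could encode all of $P$. In our sketches of size $s$, every factor has $O(m\log(ns))$ bits.

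### 1.2 Related work

Curtin et al. [12] and Moseley et al. [25] gave constant-factor approximations for relational $k$-means. Chen et al. [9] built coresets with additive error. The relative-error coresets of [13, 14] take time exponential in $d$. All these algorithms are adaptive, and we know of no earlier algorithm for relational clustering under updates. The conclusion of [13] asks about queries with negation or inequalities, about the Hamming, Jaccard and cosine distances, and about the sum of radii.

Linear sketches for clustering were developed for data streams, in constant dimension [15, 20] and in high dimension [6, 19]. The high-dimensional sketches sample points by hashing them at very small rates. Their measurements are not product functions, and they are not universal. Sampling is hard to simulate here: with polynomially many counting queries that fix coordinates, it can require $\tilde\Omega(d^{1/3})$ adaptive rounds [4].

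Compressive clustering [18] uses random Fourier features, which are product functions. Its guarantees assume separated centers and have additive error, and its decoder must solve a nonconvex problem. Deterministic high-dimensional coresets are known for explicitly given points [10], but they are not computed from linear measurements.

### 1.3 Our results

| Result | Held constant | Number of aggregates | Type | Distances |
|---|---|---|---|---|
| Theorem 1 | $d,\varepsilon$ | $\tilde O(k)$ | R | Euclidean |
| Theorem 1 | $d,\varepsilon$ | $\tilde O(k^2)$ | U | Euclidean |
| **Theorem 2** | $\varepsilon$ | $\mathrm{poly}(k,d,\log\Delta)$ | U | Euclidean |
| Theorem 3 | $m$ | $\mathrm{poly}(k,d,1/\varepsilon,\log(n\Delta))$ | R | $\ell_1,\ell_2,\ell_\infty$, Hamming, Jaccard, cosine |

**Table 1.** Aggregate sketches that yield $\varepsilon$-coresets. U stands for universal and R for randomized.

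Our main result is Theorem 2. One list of polynomially many attribute-wise aggregates determines the cost of every set of $k$ centers on every data set, up to a factor $1\pm\varepsilon$. It makes no assumption on the schema, the query or the data. We know of no earlier universal linear sketch of polynomial size for high-dimensional clustering, even with arbitrary measurements.

Theorem 1 is a short combination of known tools. It matches the $\tilde O(kN)$ time of [14] without adaptivity. Theorem 3 covers the distances asked for in [13]. Section 6 derives algorithms for updates, negation and inequalities.

**Remark 1.** The size $\tilde O(k)$ is optimal up to logarithmic factors. If $P$ consists of $k$ distinct points, a coreset determines $P$, so a sketch needs $\Omega(k)$ bits when $\Delta^d\ge2k$.

**Remark 2.** A small universal sketch cannot return a subset of $P$. If it always returned a point of $P$, we could subtract that point from the aggregates and repeat, recovering all of $P$. Theorem 2 must therefore avoid sampling altogether.

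## 2 Preliminaries

### 2.1 Coreset

A set $S$ with nonnegative weights is an *$\varepsilon$-coreset* of $P$ if, for every $C$,
$$|\mathrm{cost}(S,C)-\mathrm{cost}(P,C)|\le\varepsilon\,\mathrm{cost}(P,C).$$
As in [30], a *lifted* coreset has its points in $\mathbb R^{d+1}$, while centers remain in $\mathbb R^d\times\{0\}$. For $k$-means the extra coordinate only adds a constant to all costs. A $\gamma$-approximate solution for a coreset is a $(1+O(\varepsilon))\gamma$-approximate solution for $P$.

We assume $\varepsilon\le1/10$. We also assume $P\neq\emptyset$, which one aggregate tests. We use three standard facts.

- **(F1)** A $t\times d$ matrix with independent uniform entries $\pm1/\sqrt t$, where $t=O(\varepsilon^{-2}\log(1/\delta))$, preserves the norm of a fixed vector up to a factor $1\pm\varepsilon$ with probability $1-\delta$ [3].
- **(F2)** For a class of $[0,1]$-valued functions of pseudo-dimension $V$, a sample of size $O(V/\alpha^2)$ estimates all their means within $\alpha$, with probability $0.99$ [24].
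- **(F3)** A family of sets with $a$ real parameters, whose membership test takes $b$ arithmetic operations and comparisons, has VC dimension $O(ab)$ [17].

### 2.2 Histograms from aggregation queries

Call an integer function *additive* if it has the form $h(x)=\sum_jh_j(x^j)$. The next lemma is the idea behind Pagh's compressed matrix multiplication [27].

**Lemma 1.** Let $h$ be additive, let $w$ be a product function, and let $p$ be a positive integer. The histogram
$$H(b)=\sum_{x\in P:\ h(x)\equiv b\ (\mathrm{mod}\ p)}w(x),\qquad b=0,\dots,p-1,$$
can be computed from $p$ aggregates with $O(p\log p)$ arithmetic operations.

*Proof.* For each $a$, the function $w(x)e^{2\pi\mathrm i\,ah(x)/p}$ is a product function. The $p$ aggregates form the discrete Fourier transform of $H$. ∎

We describe the decoders in exact arithmetic. An additive error in the aggregates causes no larger error in $H$. Each histogram below either takes values on a known grid, and is then recovered exactly by rounding, or is needed only to inverse-polynomial accuracy. So factors of $O(m\log(ns))$ bits suffice. After scaling, all aggregates are Gaussian integers and can be maintained exactly.

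### 2.3 High level ideas

The first difficulty is that a dense cluster can contain exponentially more points than a remote cluster of equal cost. In Section 3 we hash the cells of a quadtree and recover the dense ones, following [15, 20]. Subtracting recovered children from their parent cancels the dense parts exactly. What remains is a partition of $P$ into *pieces*, over which we can estimate the sum of any bounded function that we included in the sketch.

In constant dimension each piece can be replaced by one point. In high dimension this loses a polynomial factor, so each piece needs a finer summary. In Section 4 we project it to logarithmic dimension and cover the image by tent functions. The decoder chooses the tents adaptively, but all possible tents are approximated pointwise by one fixed set of Fourier features. It then replaces the mass under each tent by its mean and variance *in the original space*. This never decreases the cost, and we show that it barely increases it.

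Section 5 treats other distances. For few tables, we draw uniform samples from aggregates and use them for importance sampling.

## 3 From aggregates to a quadtree

### 3.1 Recovering the dense cells

Fix an integer shift $v\in[\Delta]$, an integer $K\ge1$, and $\eta\in(0,1/2]$. For $\ell=0,\dots,L$, the *name* of $x$ at level $\ell$ is
$$\nu_\ell(x)=\sum_{i=1}^d2^{L(i-1)}\left\lfloor\frac{x_i+v}{2^\ell}\right\rfloor .$$
This function is additive, and each of its $dL$ bits depends on one attribute. A name identifies a *cell* $\square$, a cube of integer points with $\mathrm{diam}(\square)=\sqrt d\,(2^\ell-1)$. One cell of level $L$, the root, contains $P$.

Let $n(\square)=|P\cap\square|$. The $K$ most populated cells of level $\ell$ are its *top* cells, and $T_\ell$ is the number of points outside them. Put
$$\Theta=\sum_\ell T_\ell\,(\sqrt d\,2^{\ell+1})^z .$$

As in [16], we hash names modulo primes. A *bucket* is the part of $P$ with a given residue, for a given level and prime. A prime *isolates* a cell of level $\ell$ if its bucket has at most $\eta T_\ell/(dLK)$ points outside the cell. Let $B=\lceil4(dL)^2K/\eta\rceil$.

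**Lemma 2.** For every $P$, each top cell is isolated by at least half of the first $B$ primes.

*Proof.* Two distinct names agree modulo fewer than $dL$ primes. So they collide under a random one of the first $B$ primes with probability at most $\eta/(4dLK)$. The cell collides with another top cell with probability at most $1/4$. By Markov's inequality, the remaining cells contribute more than $\eta T_\ell/(dLK)$ points with probability at most $1/4$. ∎

**Algorithm.** Choose a nonempty subset of the first $B$ primes. For every level and chosen prime, use Lemma 1 to obtain the size of each bucket. For each bit of the name, also obtain the number of points in the bucket with that bit set. These aggregates are attribute-wise.

The *owner* of a bucket is its bitwise majority name, as in [11]. Its *impurity* is the sum, over all bits, of the number of points that disagree with the owner on that bit. A nonempty bucket is *pure* if its impurity is at most $\eta$ times its size.

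A cell is *found* if it owns a pure bucket. Let $b(\square)$ be such a bucket of least impurity, and let $\iota(\square)$ be that impurity. The root is always found. Let $\mathcal H$ be the tree of found cells whose ancestors are all found.

For $\square\in\mathcal H$, the *piece* $P_\square$ consists of the points of $P\cap\square$ that lie in no child of $\square$ in $\mathcal H$. The pieces partition $P$. With sums over these children $\square'$, the decoder computes
$$\hat n_\square=|b(\square)|-\sum_{\square'}|b(\square')|,\qquad e_\square=\iota(\square)+\sum_{\square'}\iota(\square'),$$
and then
$$\Xi=\sum_{\square\in\mathcal H}\big(|\hat n_\square|+e_\square/\eta\big)\,\mathrm{diam}(\square)^z .$$

**Correctness.** The next lemma bounds all errors in terms of $\Xi$, which the decoder knows, and then bounds $\Xi$.

**Lemma 3.**

(a) If $|\psi|\le1$, then $\sum_{b(\square)}\psi-\sum_{\square'}\sum_{b(\square')}\psi$ is within $e_\square$ of $\sum_{P_\square}\psi$. In particular, $\hat n_\square$ is within $e_\square$ of $|P_\square|$.

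(b) We have $\sum_\square|P_\square|\,\mathrm{diam}(\square)^z\le\Xi$. For every $C$,
$$\sum_{\square\in\mathcal H}e_\square\max_{x\in\square}\phi(x,C)^z\le8\eta(L+1)\,\mathrm{cost}(P,C)+2\eta\,\Xi .$$

(c) If every top cell is isolated by a chosen prime, then $\Xi\le22\Theta$.

*Proof.* A point outside the owner disagrees with it on some bit, so the impurity bounds the number of such points. A pure bucket therefore contains a point of its owner, and hence all of them. Thus $b(\square)$ consists of $P\cap\square$ and at most $\iota(\square)$ other points. This gives (a) and the first claim of (b).

It also gives $|b(\square)|\le2n(\square)$. Hence $\iota(\square)\le2\eta\,n(\square)$ and $e_\square\le4\eta\,n(\square)$. The triangle inequality, averaged over $P\cap\square$, yields
$$\max_{x\in\square}\phi(x,C)^z\le\frac{2\,\mathrm{cost}(P\cap\square,C)}{n(\square)}+2\,\mathrm{diam}(\square)^z .$$
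Multiply by $e_\square$ and sum. Each point lies in $L+1$ cells, so (b) follows.

For (c), call a nonempty top cell of level $\ell$ *large* if $n(\square)\ge T_\ell/K$. The other cells of the level hold at most $2T_\ell$ points. Under an isolating prime, a large cell owns its bucket, and the impurity is at most $\eta T_\ell/K\le\eta\,n(\square)$. So all large cells are found.

The values $\iota(\square)$ at level $\ell$ therefore sum to at most $\eta T_\ell+2\eta\cdot2T_\ell=5\eta T_\ell$. For $\ell\ge1$, the pieces of level $\ell$ lie in cells of level $\ell-1$ that were not found, so they hold at most $2T_{\ell-1}$ points. Cells of level $0$ have diameter $0$. Using $|\hat n_\square|\le|P_\square|+e_\square$, we get
$$\Xi\le\sum_{\ell\ge1}\big(2T_{\ell-1}+10T_\ell+10T_{\ell-1}\big)(\sqrt d\,2^\ell)^z\le22\Theta.\qquad∎$$

### 3.2 Constant dimension

**Algorithm.** Let $\xi$ be a small constant multiple of $\varepsilon$. Run Section 3.1 with $v=0$, $K=k\lceil4\sqrt d/\xi+2\rceil^d$ and $\eta=\xi/(L+1)$. For each $\square\in\mathcal H$, output a corner of $\square$ with weight $\max\{0,\hat n_\square\}$.

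**Correctness.** Let $C^*$ be optimal and let $r_\ell=\sqrt d\,2^{\ell+1}/\xi$. At most $K$ cells of level $\ell$ come within distance $r_\ell$ of $C^*$. Therefore
$$\Theta\le\xi^z\sum_{x\in P}\ \sum_{\ell:\ r_\ell<\phi(x,C^*)}r_\ell^z\le2\xi^z\,\mathrm{OPT}.$$
If all top cells are isolated, then $\Xi\le44\xi^z\,\mathrm{OPT}$.

By Minkowski's inequality and Lemma 3(b), moving every piece to its corner changes $\mathrm{cost}(P,C)^{1/z}$ by at most $\Xi^{1/z}$. Each output weight is within $e_\square$ of $|P_\square|$. By Lemma 3(b), the weights add an error of $O(\xi)\,\mathrm{cost}(P,C)$. So the output is an $\varepsilon$-coreset.

**Running time.** Here $B=\tilde O(k)$, so each prime costs $\tilde O(k)$ aggregates. By Lemma 2, taking all $B$ primes isolates all top cells of every $P$. For a fixed $P$, taking $O(\log(KLn))$ random ones does so with high probability.

**Theorem 1.** For constant $d$ and $\varepsilon$, there is a randomized attribute-wise sketch of size $\tilde O(k)$ whose decoder computes an $\varepsilon$-coreset in $\tilde O(k)$ time. It succeeds with probability $1-n^{-c}$, for any chosen constant $c$. There is also an explicit universal sketch with size and decoding time $\tilde O(k^2)$.

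**Remark 3.** Section 3.1 also handles radius objectives. If a level has at most $K$ nonempty cells, then $T_\ell=0$ and all of them are found with impurity zero. The decoder takes the lowest level at which found cells of impurity zero account for all $|P|$ points, and outputs their corners.

Let $r$ be the optimal value. For $k$-center, $K=O(k\varepsilon^{-d})$ ensures cells of diameter at most $\varepsilon r$. For the sum of radii, $K=O((k/\varepsilon)^d)$ ensures diameter at most $\varepsilon r/k$. Enlarging every ball by one cell diameter converts covers of the corners into covers of $P$, and conversely. In both cases this costs at most $\varepsilon r$.

## 4 A universal sketch in any dimension

### 4.1 Summarizing one cube

We first allow an additive error, and consider a probability measure on a finite set $X\subseteq[0,1]^d$.

**Lemma 4.** Let $\beta\in(0,1)$. There are a number $Z=(kd/(\varepsilon\beta))^{O(\varepsilon^{-2}\log(1/\varepsilon))}$, a number $\zeta\in[1/Z,1]$, and a set $\mathcal F$ of at most $Z\log(2|X|)$ attribute-wise functions of modulus at most $1$, with the following property.

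For every probability measure $\mu$ on $X$, given $\int\psi\,d\mu$ within $\zeta$ for all $\psi\in\mathcal F$, one can compute a weighted set $S\subset\mathbb R^{d+1}$ such that, for every $C$,
$$|\mathrm{cost}(S,C)-\mathrm{cost}(\mu,C)|\le\varepsilon\,\mathrm{cost}(\mu,C)+\beta .$$
The computation takes $\mathrm{poly}(Z,\log|X|)$ time. A randomized algorithm produces such an $\mathcal F$ in the same time, with probability $0.9$.

We prove the lemma with errors $O(\varepsilon)$ and $O(\beta)$, which suffices after rescaling. Put $\delta=\varepsilon\beta^2/d$.

**The functions.** Take $t=O(\varepsilon^{-2}\log(k/\delta))$ so that (F1) fails with probability at most $\delta/(2k)$. Draw $R=\mathrm{poly}(k,d,t,1/\delta)$ such matrices. By (F2) and (F3), with probability $0.99$:

> (1) For every $u\in\mathbb R^d$, all but a $\delta/k$ fraction of the matrices $G$ satisfy $(1-\varepsilon)\|u\|\le\|Gu\|\le(1+\varepsilon)\|u\|$.

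Consider the scales $s=d,\ d/2,\ d/4,\dots$, ending with the first one for which $s\sqrt t\le\delta$. Let $I$ be their number. Let $\tau(u)=\max\{0,1-|u|\}$. For a matrix $G$, a scale $s$ and a point $y\in s\mathbb Z^t$, define the *tent*
$$\chi_{s,y}(x)=\prod_{j=1}^t\tau\!\left(\frac{(Gx)_j-y_j}{s}\right).$$
The tents of one scale sum to $1$. Since $\tau(u)=\tfrac12\tau(2u+1)+\tau(2u)+\tfrac12\tau(2u-1)$,
$$\chi_{s,y}=\sum_{o\in\{-1,0,1\}^t}2^{-\|o\|_1}\,\chi_{s/2,\;y+so/2}.\tag{2}$$

Tents are not product functions, but they are averages of product functions, so random features [28] apply. We have $\tau(u)=\mathbb E\,e^{\mathrm i\omega u}$ when $\omega$ has density $(1-\cos\omega)/(\pi\omega^2)$. For a vector $\omega\in\mathbb R^t$ with independent coordinates of this law,
$$\chi_{s,y}(x)=\mathbb E\Big[e^{-\mathrm i\langle\omega,y\rangle/s}\ e^{\mathrm i\langle G^{\top}\omega,\,x\rangle/s}\Big].\tag{3}$$
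Set
$$\theta=\frac{\delta}{3Ik(5/\varepsilon)^t},\qquad J=3^t\Big(1+\frac I\theta\Big),\qquad\zeta=\frac{\delta^2}{8J}.$$

Draw $O\big(\zeta^{-2}(\log(2R|X|)+t\log(dt/\delta))\big)$ vectors $\omega$. By Hoeffding's inequality and a union bound, with probability $0.99$ their empirical average approximates (3) within $\zeta$. This holds simultaneously for all our $G$ and $s$, all $y\in s\mathbb Z^t\cap[-2d,2d]^t$, and all $x\in X$.

Let $\mathcal F$ consist of the functions
$$x\mapsto x_j^{\,a}\,e^{\mathrm i\langle G^{\top}\omega,\,x\rangle/s},\qquad1\le j\le d,\quad a\in\{0,1,2\},$$
for all our $G$, $s$ and $\omega$. These are attribute-wise.

Neither random event involves $\mu$. From now on, for *every* $\mu$, the decoder knows $\int\chi\,d\mu$, $\int x_j\chi\,d\mu$ and $\int x_j^2\chi\,d\mu$ within $2\zeta$, for each of these tents $\chi$.

**Algorithm.** Process each matrix $G$ separately.

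1. Start with the $3^t$ tents of scale $d$ with $y\in\{-d,0,d\}^t$, each with coefficient $1$. They sum to $1$ on $X$, because $\|Gx\|_\infty\le d$.
2. Visit the scales in decreasing order, except the last. Replace each current tent of that scale whose estimated integral is at least $2\theta$ by the right side of (2). Add up the coefficients of equal tents.
3. This ends with an identity $\sum_ia_i\chi_i=1$ on $X$. Let $w_i=a_i\int\chi_i\,d\mu$. When $w_i>0$, let $\mu_i$ be the probability measure proportional to $\chi_i\mu$, with mean $\bar x_i$ and variance $V_i=\int\|x-\bar x_i\|^2\,d\mu_i$.

The *ideal output* has the point $(\bar x_i,\sqrt{V_i})$ with weight $w_i/R$, for every $G$ and $i$. These are the cluster statistics of BIRCH [31]. The *actual output* omits tents whose estimated integral is below $\delta/J$. For the other tents it uses the estimates, replacing a negative variance by zero.

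All coefficients stay in $[0,1]$, because the factors in (2) with which a tent receives from its parents sum to $1$. All tents have $y\in[-2d,2d]^t$. Since $2\zeta\le\theta$, a replaced tent has integral at least $\theta$, so at most $1/\theta$ tents are replaced per scale. Hence there are at most $J$ final tents for each $G$. A final tent that is not of the last scale has integral at most $3\theta$.

**Correctness.** Fix $C$ and write $f(x)=\phi(x,C)$. The distance from the ideal point $i$ to $C$ is
$$D_i=\min_{c\in C}\Big(\int\|x-c\|^2\,d\mu_i\Big)^{1/2}.$$
Choose $G$ uniformly from our matrices, then $i$ with probability $w_i$, and then $x$ from $\mu_i$. For each $G$, the point $x$ has law $\mu$. Write $\|\cdot\|_z$ for the $L^z$ norm in this experiment. The ideal cost is $\|D\|_z^z$, and the true cost is $\|f\|_z^z$.

*Lower bound.* We have $D_i^2\ge\int f^2\,d\mu_i$. Since $z\le2$, Jensen's inequality gives $\|D\|_z\ge\|f\|_z$.

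*Upper bound.* The cube has diameter $\sqrt d$, so
$$D_i\le f(x)+\sqrt d\qquad\text{for all }i\text{ and all }x\in X.\tag{4}$$
Call $x$ *good* for $G$ if $G$ preserves its distances to all centers up to a factor $1\pm\varepsilon$. By (1), $x$ is bad with probability at most $\delta$. Let $b_i$ be the $\mu_i$-measure of the bad points. Then $\mathbb E\,b_i\le\delta$.

For a final tent $\chi_i=\chi_{s,y}$, let $\sigma=s\sqrt t$. On its support, $\|Gx-y\|\le\sigma$. Let $c_i\in C$ minimize $\|y-Gc\|$, and let $r$ be the minimum. Call the tent *exceptional* if it is not of the last scale and $\sigma>\varepsilon r$.

An exceptional tent has $y$ within $s\sqrt t/\varepsilon$ of some $Gc$. Comparing volumes, the number of points of $s\mathbb Z^t$ in one such ball is at most
$$(2\pi e)^{t/2}(1/\varepsilon+1/2)^t\le(5/\varepsilon)^t.$$
So the exceptional tents have total weight at most $Ik(5/\varepsilon)^t\cdot3\theta=\delta$.

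Now suppose that $x$ is good and the tent is not exceptional. Then
$$r\le(1+\varepsilon)f(x)+\sigma .$$
Every good point of the support is within $\rho=(r+\sigma)/(1-\varepsilon)$ of $c_i$. As $x$ is one of them, every bad point is within $\rho+\sqrt d$ of $c_i$. Minkowski's inequality gives $D_i\le\rho+\sqrt{db_i}$.

Either $\sigma\le\varepsilon r$ or $\sigma\le\delta$. In the first case $\rho\le\big(\tfrac{1+\varepsilon}{1-\varepsilon}\big)^2f(x)$. In the second case $\rho\le\tfrac{1+\varepsilon}{1-\varepsilon}f(x)+3\delta$. In both cases,
$$D_i\le(1+5\varepsilon)f(x)+3\delta+\sqrt{db_i}.$$
The remaining outcomes have probability at most $2\delta$, and there we use (4). Another application of Minkowski's inequality yields
$$\|D\|_z\le(1+5\varepsilon)\|f\|_z+3\delta+\sqrt{d\delta}+\sqrt{2d\delta}\le(1+5\varepsilon)\|f\|_z+6\sqrt{d\delta}.$$

*Estimation errors.* The omitted tents have total weight at most $2\delta$. By (4), applied to a point that minimizes $f$, they contribute at most $2\delta(\|f\|_z+\sqrt d)^z$ to the ideal cost.

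A retained tent has integral at least $\delta/(2J)$, while the estimates have error $2\zeta=\delta^2/(4J)$. So its weight is correct up to a factor $1\pm\delta$, and the moments $\int x_j\,d\mu_i$ and $\int x_j^2\,d\mu_i$ are correct within $O(\delta)$. Its output point is therefore within $O(\sqrt{d\delta})$ of the ideal point.

Combine these bounds, using $(a+b)^2\le(1+\varepsilon)a^2+2b^2/\varepsilon$ when $z=2$. The total error is
$$O(\varepsilon)\|f\|_z^z+O\big(\sqrt{d\delta}+d\delta/\varepsilon\big)=O(\varepsilon)\,\mathrm{cost}(\mu,C)+O(\beta).$$

**Running time.** All quantities are polynomial in $(5/\varepsilon)^t$, $k$, $d$, $1/\delta$ and $\log|X|$. This proves Lemma 4. ∎

### 4.2 Combining the pieces

We need a short list of shifts, one of which suits any input. We use Chan's diagonal shifts [8]. Let $Q=2kdL+1$.

**Lemma 5.** Let $K=k$. For every $P$, one of the shifts $v=\lfloor a\Delta/Q\rfloor$, $0\le a<Q$, satisfies $\Theta\le L(6Q\sqrt d)^z\,\mathrm{OPT}$.

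*Proof.* Dropping the floor changes no name of an integer point. For $\ell<L$, the numbers $a\Delta/Q$ are distinct multiples of $2^\ell/Q$ modulo $2^\ell$, because $Q$ is odd.

Fix an optimal center, a coordinate and a level $\ell<L$. At most one value of $a$ puts a grid boundary within distance $2^\ell/(3Q)$ of the center in that coordinate. There are at most $kdL<Q$ such choices, so some $a$ avoids all of them.

For this shift, the points within distance $2^\ell/(3Q)$ of the optimal centers occupy at most $k$ cells of level $\ell$. Hence $T_\ell\le(3Q/2^\ell)^z\,\mathrm{OPT}$. Also $T_L=0$. ∎

**Algorithm.** Put $A=22L(6Q\sqrt d)^z$ and $\beta=\varepsilon/A$. For a shift $v$ and a level $\ell\ge1$, define
$$u_\ell(x)=\left(\frac{(x_i+v)\bmod2^\ell}{2^\ell-1}\right)_{i=1}^d .$$
On each cell of level $\ell$, this map is a translation followed by a scaling into the unit cube. Let $X$ be the union of the possible images over all levels, so $|X|\le L2^{dL}$. Take $\mathcal F$ and $\zeta$ from Lemma 4, and set $\eta=\varepsilon\zeta/(50A)$.

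For each of the $Q$ shifts, include the aggregates of Section 3.1 with $K=k$ and all $B$ primes. For each $\psi\in\mathcal F$ and $\ell\ge1$, also include the histograms of $\psi\circ u_\ell$ over the buckets of levels $\ell$ and $\ell-1$. All these aggregates are attribute-wise.

The decoder selects the shift with the smallest $\Xi$. It calls $\square\in\mathcal H$ *reliable* if $\hat n_\square>0$ and $e_\square\le\zeta\hat n_\square/4$, and it ignores all other cells.

- For a reliable cell of level $0$, it outputs the cell's point with weight $\hat n_\square$.
- For a reliable cell of level $\ell\ge1$, it estimates the sums of the functions $\psi\circ u_\ell$ over $P_\square$ by Lemma 3(a), and divides them by $\hat n_\square$. It applies Lemma 4, maps the result back to the cell, and multiplies the weights by $\hat n_\square$. The extra coordinate is scaled along with the others.

**Correctness.** Lemmas 2, 3(c) and 5 give $\Xi\le A\cdot\mathrm{OPT}$ for every $P$. Fix $C$, and let $F_\square=\max_{x\in\square}\phi(x,C)^z$.

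For a reliable cell, the normalized estimates are within $2e_\square/\hat n_\square\le\zeta/2$ of the true averages over $P_\square$. This leaves $\zeta/2$ for rounding, so Lemma 4 applies. The cost of the cell's output differs from $\mathrm{cost}(P_\square,C)$ by at most
$$\varepsilon\,\mathrm{cost}(P_\square,C)+2e_\square F_\square+\beta\,\hat n_\square\,\mathrm{diam}(\square)^z .$$
An unreliable cell has $|P_\square|\le5e_\square/\zeta$, so ignoring it loses at most $5e_\square F_\square/\zeta$.

By Lemma 3(b), the total error is at most
$$\varepsilon\,\mathrm{cost}(P,C)+\frac5\zeta\Big(8\eta(L+1)\,\mathrm{cost}(P,C)+2\eta\,\Xi\Big)+\beta\,\Xi\le3\varepsilon\,\mathrm{cost}(P,C).$$
Here we used $L+1\le A$ and $\mathrm{OPT}\le\mathrm{cost}(P,C)$. It remains to replace $\varepsilon$ by $\varepsilon/3$.

**Running time.** The number $A$ is polynomial in $k,d,L$ and does not depend on $\eta$. The size and the decoding time are polynomial in $A$, $1/\varepsilon$, $1/\zeta$ and $|\mathcal F|$, apart from the cost of arithmetic.

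**Theorem 2.** For all $k,d,\Delta$ and $\varepsilon$, there is a universal attribute-wise sketch of size
$$s=(kdL/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$$
whose deterministic decoder computes a lifted $\varepsilon$-coreset of every multiset over $[\Delta]^d$ in $\mathrm{poly}(s,\log n)$ time. A randomized algorithm with the same running time generates such a sketch with probability $0.9$.

## 5 Other distance functions

We now consider the $\ell_1$, $\ell_2$, $\ell_\infty$ and Hamming distances, and two distances on nonzero vectors:

- the weighted Jaccard distance $\|x-y\|_1/\sum_i\max\{x_i,y_i\}$, for nonnegative vectors;
- the chordal distance $\big\|\,x/\|x\|-y/\|y\|\,\big\|$, whose square is twice the cosine distance.

### 5.1 Sampling from aggregates

The next lemma applies exponential scaling [21] to one block at a time. Recursion over the modes of a tensor was used for norm estimation in [7]. Random values attached to a block value are drawn when it first appears and are then stored.

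**Lemma 6.** For $\eta\le1/2$, there is a randomized sketch of size $\mathrm{poly}(d,L,1/\eta)\cdot\log^{O(m)}(2mn/\eta)$ whose output is within total variation distance $O(m\eta)$ of a uniform element of $P$.

*Proof.* For each block $j$ and value $a$, draw an independent exponential variable $E_{j,a}$ of mean $1$. Let $U=2mn/\eta$. With probability $1-\eta$, all these variables lie in $[1/U,U]$ for the values occurring in $P$.

Let $u_{j,a}$ be $1/E_{j,a}$, clipped to $[1/U,U]$ and rounded up to a multiple of $\eta/(4U)$. Then $\mathbb E\,u_{j,a}\le2+\ln U$. Put $A=(2+\ln U)^m$.

For a prefix $\pi=(a_1,\dots,a_j)$ of blocks, let $n(\pi)$ count the points that extend it. Give it the weight $w(\pi)=n(\pi)\prod_{i\le j}u_{i,a_i}$.

Define $\pi_j$ from $\pi_{j-1}$ by appending the value $a$ that minimizes $E_{j,a}/n(\pi_{j-1},a)$. The minimum of independent exponentials is attained with probability proportional to the rate. So $\pi_m$ is a uniform element of $P$, and it suffices to recover it.

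The minimum in step $j$ equals $F_j/n(\pi_{j-1})$, where $F_1,\dots,F_m$ are independent exponentials of mean $1$. In the absence of clipping, telescoping gives $w(\pi_j)\ge|P|/(F_1\cdots F_j)$. By memorylessness, the second smallest value is within a factor $1+\eta$ of the minimum with probability at most $\eta$.

Encode prefixes additively as integers of at most $dL$ bits. Hash them modulo a random one of the first $\lceil16dLA^2/\eta^7\rceil$ primes. Put $\rho=\eta^2|P|/4$. By the preceding paragraph and Markov's inequality, the following hold for all $j$ with probability $1-O(m\eta)$:

1. $w(\pi_j)\ge\eta|P|$.
2. Every other extension of $\pi_{j-1}$ by one block has weight at most $(1-\eta/2)\,w(\pi_j)$.
3. The prefixes of length $j$ have total weight at most $A|P|/\eta$.
4. The sum of $w(\pi)w(\pi')$ over ordered pairs of distinct colliding prefixes of length $j$ is at most $\rho^2$.

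If a bucket has total weight $T$ and largest weight $M$, then item 4 gives $(T-M)^2\le T(T-M)\le\rho^2$. So when $T>2\rho$, the weighted bitwise majority of the bucket is its heaviest prefix. Lemma 1 provides all bucket weights and majorities.

Given $\pi_{j-1}$, choose the heaviest bucket whose majority extends it. The bucket of $\pi_j$ qualifies. Any other qualifying bucket has weight at most
$$\max\{2\rho,\ (1-\eta/2)\,w(\pi_j)+\rho\}<w(\pi_j).$$
So we recover $\pi_1,\dots,\pi_m$ in order. ∎

### 5.2 From samples to a coreset

A *key* is a pair $(U,g)$, where $U$ is a product of sets of block values and $g$ is additive. A family of keys is *$(\Lambda,\Gamma)$-separating* if the following holds for every $C$ and every domain point $x$ with $r=\phi(x,C)>0$. Some key has $x\in U$, and the set
$$\{g(y):y\in U,\ \phi(y,C)<r/\Gamma\}$$
has at most $\Lambda$ elements and does not contain $g(x)$.

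We describe $g$ as a vector of bounded integers. Writing it in a large base makes it one integer and preserves additivity.

**Lemma 7.** Each distance above has a separating family in which the number of keys, their bit length, $\Lambda$ and $\Gamma$ are at most $\mathrm{poly}(k,d)\cdot\log^{O(m)}(4d\Delta)$.

*Proof.* For the Hamming distance, take the single key $g(x)=x$ on the whole domain, with $\Lambda=k$ and $\Gamma=d$.

For the other distances, we cover the domain by product sets $U$. On each we give a map $\Psi:U\to\mathbb R^{D}$, with $D\le d+m$, such that $\|\Psi(x)-\Psi(y)\|_\infty$ and $\phi(x,y)$ agree within a factor $\kappa=\mathrm{poly}(d)$. Every coordinate of $\Psi$ will depend on one block, except for at most $m$ coordinates that are differences of two such functions.

For the norms, take the whole domain and $\Psi(x)=x$. Otherwise, let $U$ fix which blocks are zero and the values $e_j=\lfloor\log_2\|x^j\|\rfloor$ of the others. Say that $e_1$ is the largest. For the Jaccard distance the denominator lies in $[2^{e_1},2d\,2^{e_1}]$, so take $\Psi(x)=x/2^{e_1}$.

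For the chordal distance, the vector $x/\|x^1\|$ has norm between $1$ and $2\sqrt m$. The maps between it and $x/\|x\|$ are therefore $O(m)$-Lipschitz in both directions. Its $j$-th block has length within a factor $2$ of $\lambda_j=2^{e_j-e_1}$. For unit vectors $u,u'$ and lengths $a,a'$ in that range,
$$\|au-a'u'\|^2=(a-a')^2+aa'\|u-u'\|^2$$
is within a constant factor of $\lambda_j^2\big((\ln a-\ln a')^2+\|u-u'\|^2\big)$. So for each nonzero block, let $\Psi$ contain
$$\lambda_j\,x^j/\|x^j\|\qquad\text{and}\qquad\lambda_j\ln\|x^j\|-\lambda_j\ln\|x^1\| .$$

We now round $\Psi$. Let $Q'=kD+1$ and $\Gamma=64\kappa^2Q'$. A key is given by a power of two $s$ and an integer $0\le a<Q'$. It replaces a one-block coordinate $\psi$ by $\lfloor\psi/s+a/Q'\rfloor$, and a difference $\psi-\psi'$ by $\lfloor\psi/s\rfloor-\lfloor\psi'/s\rfloor$. This map is additive.

Fix $x\in U$ and $C$. Call $y\in U$ *near* a center $c$ if $\phi(y,c)<r/\Gamma$. If no point is near a center, any key on $U$ works. Otherwise $r$ is at most twice the diameter of the domain.

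Let $r_0=(2d\Delta)^{-O(1)}$ be a lower bound on nonzero distances in the domain, and let $r'=\max\{r,r_0\}$. Choose $s\in(r'/(16\kappa),\ r'/(8\kappa)]$. Only $O(\log(2d\Delta))$ values of $s$ can arise.

Every near point has distance at least $r'/2$ from $x$. So some coordinate of $\Psi$ differs by at least $4s$, and the keys differ.

The points near one center have $\Psi$-diameter below $s/(2Q')$. In a one-block coordinate, at most one value of $a$ splits them. Hence some $a$ splits them in no such coordinate, for all $k$ centers at once. Each difference coordinate takes at most three values on them. So $\Lambda=3^mk$ suffices.

These inequalities leave enough slack to compute $\Psi$ with $O(\log(kd\Delta))$ bits. ∎

**Algorithm.** Suppose that differences of key values have at most $b$ bits. For each key $(U,g)$, each of the first $\Lambda b+1$ primes $p$, and each residue $a$, form the bucket
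$$\{x\in P\cap U:\ g(x)\equiv a\ (\mathrm{mod}\ p)\}.$$
Let $W$ be the number of buckets. Lemma 1 gives all their sizes.

Choose $M$ buckets independently and uniformly in advance. Apply Lemma 6 independently to each, with $\eta$ a small multiple of $1/(mM)$. An aggregate over a bucket costs $p$ aggregates over $P$, by Lemma 1. An empty bucket gives no sample.

Output each sample $x$ with weight $1/(Mq(x))$, where
$$q(x)=\frac1W\sum_{\text{buckets }Y\ni x}\frac1{|Y|}.$$
The decoder can compute $q(x)$ from $x$ and the bucket sizes.

**Correctness.** This is sensitivity sampling [23]. By coupling, with probability $0.99$ all samples are exact. Each draw then returns a given element $x$ of $P$ with probability $q(x)$, so the estimate of each cost is unbiased.

Fix $C$ and $x\in P$ with $r=\phi(x,C)>0$, and take a separating key. One of our primes divides none of the at most $\Lambda$ differences between $g(x)$ and the keys of points within $r/\Gamma$ of $C$. For this prime, the bucket $Y$ of $x$ lies at distance at least $r/\Gamma$ from $C$. Hence $|Y|(r/\Gamma)^z\le\mathrm{cost}(P,C)$, and
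$$\frac{\phi(x,C)^z}{q(x)}\le W\Gamma^z\,\mathrm{cost}(P,C).$$

Center sets of cost zero are preserved trivially. For the others, divide the left side by the right side to get a class of $[0,1]$-valued functions. Comparing such a function with a threshold amounts to a test $\phi(x,C)\ge\lambda r''$. Here $\lambda$ depends only on $C$, and $r''$ depends only on $x$ and the threshold. By (F3), the class has pseudo-dimension $\mathrm{poly}(k,d)$.

Now apply (F2) with $\alpha=\varepsilon/(W\Gamma^z)$. It shows that $M=\mathrm{poly}(k,d,W,\Gamma,1/\varepsilon)$ draws give an $\varepsilon$-coreset.

**Theorem 3.** For each distance of this section, there is a randomized sketch of size
$$\mathrm{poly}(k,d,1/\varepsilon)\cdot\big(m\log(kdn\Delta/\varepsilon)\big)^{O(m)}$$
whose decoder, with probability $0.9$, returns a weighted subset of $P$ that is an $\varepsilon$-coreset. The decoding time is polynomial in the size.

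## 6 Efficient algorithms

To evaluate an aggregate, give each tuple of relation $j$ the weight $f_j$ of its block, and sum the products of weights over the query results. Any algorithm for this task gives a clustering algorithm: run one copy per aggregate and decode.

Unless stated otherwise, the query and $\varepsilon$ are fixed and we use Theorem 1. Theorem 3 gives the corresponding results for the other distances, with $\mathrm{poly}(k)$ in place of $k$ and success probability $0.9$.

### 6.1 Queries under updates

A join is *hierarchical* if, for any two attributes, the sets of relations containing them are nested or disjoint. Its attributes can be arranged in a forest so that each relation is a path from a root.

Store a partial sum for every node and every assignment to its ancestors. Inserting or deleting a tuple changes one such sum per node of one path. Thus an aggregate is maintained with $\mathrm{poly}(d,m)$ arithmetic and dictionary operations per update [5, 26].

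For the triangle join, an aggregate with integer weights can be maintained with $O(\sqrt N)$ amortized operations [22]. A Gaussian-integer aggregate expands into eight of these.

**Theorem 4.** Under insertions and deletions of tuples:

(a) A hierarchical join can be maintained in $\tilde O(k)$ worst-case time per update, and the triangle join in $\tilde O(k\sqrt N)$ amortized time, so that an $\varepsilon$-coreset can be reported in $\tilde O(k)$ time. Each report is correct with high probability if the updates are independent of the random choices. With $k^2$ in place of $k$, the algorithms are deterministic.

(b) Suppose a hierarchical join is part of the input and $\varepsilon$ is fixed. Then updates and reports of a lifted $\varepsilon$-coreset take $\mathrm{poly}(k,d,m,\log N,\log\Delta)$ time. With probability $0.9$ over the initialization, all reports are correct for all update sequences, including adaptive ones.

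Part (b) uses Theorem 2.

The restriction to hierarchical joins is needed for such small update times. A coreset reveals whether the result is empty. For a non-hierarchical join without self-joins, emptiness cannot be maintained in $O(N^{1/2-c})$ time per operation for any $c>0$, unless the Online Matrix-Vector conjecture fails [5].

### 6.2 Cyclic queries, negation and inequalities

One aggregate over a join of fractional hypertree width $\mathsf{fhw}$ takes $\tilde O(N^{\mathsf{fhw}})$ time [2].

Next, take an acyclic join with a constant number of linear inequalities, each on the attributes of two adjacent relations of a join tree. One aggregate takes $\tilde O(N)$ time [1].

Finally, a join with negated relations is *signed-acyclic* if its positive relations, together with any subset of the negated ones, form an acyclic join [32]. We assume that every attribute occurs in a positive relation. Write the indicator of each negated relation as one minus the indicator of the relation, and expand. One aggregate becomes a constant number of aggregates over acyclic joins.

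**Theorem 5.** With high probability, an $\varepsilon$-coreset of size $\tilde O(k)$ can be computed in $\tilde O(kN^{\mathsf{fhw}})$ time for any join. It can be computed in $\tilde O(kN)$ time for signed-acyclic joins and for the joins with inequalities described above.

## 7 Conclusion

The $k$-median and $k$-means objectives have small sufficient statistics that factor over the attributes. Relational clustering therefore reduces to evaluating or maintaining a fixed list of SUM queries.

Several questions remain. Our sketches have polynomial size when either $\varepsilon$ or the number of tables is constant, and we do not know whether the size can be polynomial in all parameters together. The list in Theorem 2 is generated at random, and an explicit one would be of interest. Finally, the size is near-linear in $k$ only in constant dimension. Achieving this with polynomial dependence on $d$ would bring the approach closer to practice.
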